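# The Query Complexity of Learning Convex Classifiers without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact active learning of $(\beta,\gamma)$-convex classifiers on $n$-point semimetric spaces, given one labeled point per class. For this model, Bressan, Cesa-Bianchi, Lattanzi and Paudice (2024) state a bound of $\mathcal O(\log n)$ label queries when the number of classes, the margins and the density dimension are fixed. We show that, in general semimetric spaces, such a bound holds if and only if the geodesic margin $\gamma$ is at least $1/2$.

More precisely, fix $k\ge2$ classes, $\beta\in(0,1)$, and a bound of at least $3$ on the density dimension. For fixed $\gamma<1/2$ let $t=\lceil1/\gamma\rceil-2$. We prove that $\Omega(n^{1-2^{-t}})$ label queries are necessary, even with randomization, and that $\mathcal O(n^{1-2^{-t}}\log n)$ are sufficient. The optimal exponent therefore climbs through $\frac12,\frac34,\frac78,\dots$ as the margin shrinks. The upper bound concerns queries only, not running time. The hard instances violate the triangle inequality, so they leave the metric case untouched.

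**Keywords:** active learning, semimetric space, geodesic convexity, margin, lower bounds

## 1. Introduction

An active learner receives a set $X$ of $n$ points, asks an oracle for the labels of some of them, and must output the labels of all. If the points lie on a line and are split by a threshold, binary search needs about $\log_2 n$ queries. One would like similar savings for data that come with nothing more than a dissimilarity function $d$.

Bressan et al. (2021, 2024) proposed a notion of convexity for this purpose. Join two points whenever $d(x,y)\le\varepsilon$. A classifier is $(\beta,\gamma)$-convex if its classes are connected, are more than $\beta\varepsilon$ apart, and contain every simple path between their points that is at most $1+\gamma$ times as long as a shortest one. Given a *seed* from each of the $k$ classes, Theorem 24 of Bressan et al. (2024) bounds the number of label queries by
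$$\mathcal O\Big(k^2\log n+k^2(6/\beta\gamma)^{\operatorname{dens}(X)}\Big),\tag{1}$$
where $\operatorname{dens}(X)$ is the density dimension. The theorem is stated for all semimetrics, that is, without the triangle inequality. The accompanying lower bound, $\Omega(2^{\operatorname{dens}(X)})$, does not grow with $n$ when the dimension is fixed.

The proof of (1) does use the triangle inequality. In Lemmas 35 and 36 of that paper, the points within $r$ hops of a point $u$ are taken to lie in the ball of radius $r\varepsilon$ around $u$. In a semimetric space this can fail, and two hops may reach arbitrarily many well-separated points. We show that no other algorithm or analysis can close this gap, and we determine what is true instead.

### 1.1 Our contributions

Fix $k\ge 2$, $\beta\in(0,1)$, $\gamma$, and a bound of at least $3$ on the density dimension. The optimal number of label queries is as follows (Corollary 7).

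| Geodesic margin | Lower bound | Upper bound |
|---|---|---|
| $\frac12\le\gamma\le1$ | $\Omega(\log n)$ | $\mathcal O(\log n)$ |
| $\frac13\le\gamma<\frac12$ | $\Omega(n^{1/2})$ | $\mathcal O(n^{1/2}\log n)$ |
| $\frac14\le\gamma<\frac13$ | $\Omega(n^{3/4})$ | $\mathcal O(n^{3/4}\log n)$ |
| $\frac1{t+2}\le\gamma<\frac1{t+1}$, $t\ge1$ | $\Omega(n^{1-2^{-t}})$ | $\mathcal O(n^{1-2^{-t}}\log n)$ |

#### 1.1.1 Lower bounds

We construct semimetric spaces of density dimension at most $3$ on which two classes require polynomially many queries (Theorem 2). This disproves (1) for general semimetrics, for every $\gamma<1/2$ and $\beta<1$. If $\gamma$ is allowed to be of order $1/\log\log n$, a constant fraction of all labels is needed.

The construction hides one point among many that can individually switch class. For this, the route between two such points through one class must be exactly one hop longer than the route through the other. One of the two routes then has even length, and in low dimension a single point cannot be the midpoint of many even routes. A tree with doubly exponential branching supplies the midpoints economically.

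#### 1.1.2 Upper bounds

We prove that this parity obstruction limits every instance, for any number of classes. As a result, a deterministic greedy algorithm matches the lower bound up to a factor $\mathcal O(\log n)$ when the parameters are fixed (Theorem 6). The analysis shows that some point is always uncertain enough to be worth querying, and that there are only polynomially many convex classifiers. We do not bound the running time.

## 2. Related work

The model, and the comparison of distances to the two ends of a cut edge (our Lemma 9), come from Bressan et al. (2021, 2024). Their $\Omega(n)$ lower bounds withhold the seeds, give each class its own semimetric, or let the dimension grow. Ours does none of these. The density dimension was used for passive learning in semimetric spaces by Gottlieb et al. (2017). Ashlagi et al. (2026) study the role of the triangle inequality in passive learning with a margin.

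Thiessen and Gärtner (2021) bound the number of queries for geodesic halfspaces in terms of treewidth and hull sets. Dasarathy et al. (2015) bound it in terms of the boundary of the cut. Both treewidth and boundary size are polynomial in $n$ on our instances. In Euclidean space, Bressan et al. (2022) combine label queries with stronger queries, and Black et al. (2026) prove lower bounds for axis-aligned partitions.

Several tools below are classical. Hiding a single point goes back to Angluin (1988) and underlies the star number of Hanneke and Yang (2015). Greedy splitting of the version space is analyzed by Dasgupta (2005); see also Hegedüs (1995). Doubly exponential hierarchies with similar exponents occur in the graph emulators of Thorup and Zwick (2006) and the lower bounds of Abboud et al. (2018). We know of no earlier polynomial lower bound, or valid sublinear upper bound, for the present problem in general semimetric spaces of bounded density dimension.

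## 3. Preliminaries and notation

A semimetric on a finite set $X$ is a symmetric function $d:X^2\to[0,\infty)$ that vanishes exactly on the diagonal. Let $n=|X|$ and $B(x,r)=\{y:d(x,y)\le r\}$. Let $\mathcal M(\eta)$ be the largest size of a subset of some ball $B(x,r)$ whose points are pairwise more than $\eta r$ apart. The *density dimension* is $\operatorname{dens}(X)=\log_2\mathcal M(1/2)$. Repeatedly covering a ball by balls of half the radius gives $\mathcal M(\eta)\le(2/\eta)^{\operatorname{dens}(X)}$ for $\eta\le1$.

Given $\varepsilon>0$, the graph $G$ joins distinct $x,y$ when $d(x,y)\le\varepsilon$. Thus $N[x]=B(x,\varepsilon)$ is the closed neighborhood of $x$. We write $d_G$ for the shortest-path distance in $G$, measured in *hops*. A *geodesic* is a shortest path.

**Definition 1** (Bressan et al., 2024, Definition 23). *Let $\beta,\gamma\in(0,1]$. A classifier $h:X\to[k]$ is $(\beta,\gamma)$-convex at radius $\varepsilon$ if each class $C=h^{-1}(i)$ satisfies:*

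1. *$G[C]$ is connected;*
2. *$d(x,y)>\beta\varepsilon$ for all $x\in C$ and $y\notin C$;*
3. *for all $x,y\in C$, every simple path from $x$ to $y$ of length at most $(1+\gamma)d_G(x,y)$ lies in $C$.*

The learner knows $X,d,\beta,\gamma,\varepsilon$ and seeds $s_1,\dots,s_k$ with $h(s_i)=i$. A label query at $x$ returns $h(x)$. A randomized algorithm *learns* a family of classifiers if, for each target in the family, it outputs the target with probability at least $2/3$.

## 4. A polynomial lower bound

This section proves the following result.

**Theorem 2.** *For all integers $t,R\ge1$ there is a semimetric space with $\operatorname{dens}(X)\le3$ and $R^{2^t}\le n\le6\cdot2^tR^{2^t}$, together with two seeds, such that the following holds for all $0<\beta<1$ and $0<\gamma<\frac1{t+1}$. Any algorithm that learns the two-class classifiers that have these seeds and are $(\beta,\gamma)$-convex at radius $1$ makes, on one of them, at least*
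$$\tfrac13\,2^tR^{2^t-1}\;\ge\;\tfrac1{18}\,n^{1-2^{-t}}$$
*label queries in expectation.*

For $t=1$, $\beta=\frac12$ and $\gamma=\frac13$, the theorem demands $\sqrt n/18$ queries where (1) promises $\mathcal O(\log n)$. For $R=2$ we have $t\le\log_2\log_2n$, and the bound is at least $n/36$. So, for infinitely many $n$, linearly many queries are needed at $\gamma=1/(2+\log_2\log_2n)$. A same-cluster query can be simulated by two label queries, so the bound carries over to the oracle of Bressan et al. (2021) with a factor $2$ loss.

We first build the graph $G$, and then a semimetric that induces it.

### 4.1 The graph

Let $T$ be a rooted tree with leaves at level $0$ and root at level $t$, in which each node at level $\ell\ge1$ has $2R^{2^{\ell-1}}$ children. A node at level $\ell$ has $2^\ell R^{2^\ell-1}$ leaves below it, so the total number of leaves is
$$P=2^tR^{2^t-1}.$$
Write $\bar v$ for the parent of a leaf $v$.

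Join two nodes when their distance in $T$ is exactly $2$, that is, when they are siblings or one is the grandparent of the other. This gives a graph $\Gamma_1$ on the even levels and a graph $\Gamma_2$ on the odd levels. In each of them, the distance between two nodes is half their distance in $T$. Hence $\Gamma_1$ has diameter at most $t$ and $\Gamma_2$ has diameter at most $t-1$.

For each leaf $v$, add a new node $v'$ and two edges
$$y_v=\{v,v'\},\qquad z_v=\{v',\bar v\}.$$
Call the resulting connected graph $\Gamma$. The points of $X$ are the **edges** of $\Gamma$, and $G$ is its line graph: two points are adjacent when they share a node. Partition $X$ into
$$X_1=E(\Gamma_1),\qquad Y=\{y_v: v\text{ a leaf}\},\qquad X_2=E(\Gamma_2)\cup\{z_v: v\text{ a leaf}\}.$$

**Lemma 3.** *$R^{2^t}\le n\le6PR$.*

**Proof.** For $1\le\ell\le t$ there are $P/(2^{\ell-1}R^{2^{\ell-1}-1})$ nodes at level $\ell-1$, each with fewer than $2R^{2^{\ell-1}}$ siblings. So there are at most $PR/2^{\ell-1}$ sibling edges at that level, and at most $2PR$ in total. There are fewer than $2P$ grandparent edges, and $2P$ edges of the form $y_v$ or $z_v$. This gives the upper bound. The sibling edges between leaves alone number $P(2R-1)/2\ge R^{2^t}$. ∎

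Let $h_0$ have classes $C_1=X_1\cup Y$ and $C_2=X_2$. For each leaf $v$, let $h_v$ be obtained from $h_0$ by moving $y_v$ to $C_2$.

**Lemma 4.** *If $\gamma<\frac1{t+1}$, then $h_0$ and every $h_v$ satisfy conditions 1 and 3 of Definition 1 in $G$.*

**Proof.** No edge of $G$ joins $X_1$ to $X_2$, or two points of $Y$. The neighbors of $y_v$ are $z_v$ and the points of $X_1$ incident with $v$. The latter form a clique.

In a line graph, the distance between two distinct edges is one plus the least distance between their endpoints. Let $v\ne w$ be leaves whose lowest common ancestor is at level $\lambda$. Their distance in $\Gamma_1$ is $\lambda$, and the distance between $\bar v$ and $\bar w$ in $\Gamma_2$ is $\lambda-1$. Therefore:

- the shortest path from $y_v$ to $y_w$ with interior in $X_1$ has length $\lambda+1$;
- the shortest path from $z_v$ to $z_w$ inside $X_2$ has length $\lambda$.

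It follows that a geodesic of $G$ contains none of the following subpaths, in either direction.

(i) A path from $y_v$ to $y_w$ with interior in $X_2$. Its length is at least $\lambda+2$, while $d_G(y_v,y_w)\le\lambda+1$.

(ii) A path from $y_v$ to $y_w$ with interior in $X_1$, followed by $z_w$. Its length is at least $\lambda+2$, while $d_G(y_v,z_w)\le\lambda+1$ by way of $z_v$.

(iii) A path $a,y_v,a'$ with $a,a'\in X_1$, since $a$ and $a'$ are adjacent.

Suppose a geodesic has an interior point $y_w$. By (iii), it continues into $X_1$ on one side and into $z_w\in X_2$ on the other. It meets $Y$ again on neither side, by (ii) and (i) respectively. So one endpoint is in $X_1$ and the other is in $X_2$, and they lie in different classes.

Now take a geodesic whose endpoints lie in the same class. By the above, its interior avoids $Y$, so it is contained in $X_1$ or in $X_2$. If an endpoint lies in $X_i$, then the interior lies in $X_i\subseteq C_i$. If both endpoints lie in $Y$, they belong to $C_1$, because $|C_2\cap Y|\le1$, and the interior lies in $X_1$ by (i). Thus each class contains all geodesics between its points. In particular it is connected.

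Every point of $X_1\cup Y$ has an endpoint in $\Gamma_1$, so any two are within $t+1$ hops. Every point of $X_2$ has an endpoint in $\Gamma_2$, so any two are within $t$ hops, and $y_v$ is within $t+1$ hops of all of them. Hence $\gamma\, d_G(x,y)<1$ whenever $x,y$ are in the same class. The paths in condition 3 are therefore geodesics. ∎

### 4.2 The semimetric and proof of Theorem 2

Number the points of $X$ as $1,\dots,n$ in any order. For $x\ne y$ define
$$d(x,y)=\begin{cases}|x-y|/(2n)&\text{if $x,y$ are adjacent in $G$ and neither is in $Y$,}\\[2pt] 1&\text{if $x,y$ are adjacent in $G$ and one is in $Y$,}\\[2pt] 2|x-y|&\text{if $x,y$ are not adjacent in $G$.}\end{cases}$$
The threshold graph at $\varepsilon=1$ is exactly $G$. Under $h_0$ and each $h_v$, every edge between the classes has an endpoint in $Y$. So condition 2 holds for all $\beta<1$. Also, $\varepsilon=1$ is the smallest valid radius, because the points of $Y$ are isolated at any smaller one.

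**Lemma 5.** *$\operatorname{dens}(X)\le3$.*

**Proof.** Let $S\subseteq B(x,r)$ have pairwise distances greater than $r/2$. We show $|S|\le8$. We use two observations. The set $N[x]$ is a union of two cliques, one for each endpoint of $x$ in $\Gamma$. An interval of length $2r$ contains at most four reals that are pairwise more than $r/2$ apart.

Suppose $r<1$. If $x\in Y$, the ball is $\{x\}$. Otherwise the ball lies in $N[x]\setminus Y$. On each of the two cliques, with $Y$ removed, $d$ is a scaled copy of the line metric. So each clique contributes at most four points to $S$.

Suppose $r\ge1$. Each clique contains at most one point of $Y$. It also contains at most one point of $S\setminus Y$, because two such points would be less than $1/2$ apart. Hence $|S\cap N[x]|\le4$. If $S$ has points outside $N[x]$, then $r\ge2$, so no two points of $S$ are adjacent. On $(S\setminus N[x])\cup\{x\}$ the semimetric is then twice the line metric, which gives $|S\setminus N[x]|\le4$. ∎

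We can now prove Theorem 2. Choose seeds $s_1\in X_1$ and $s_2\in X_2$. All $P+1$ classifiers are $(\beta,\gamma)$-convex at radius $1$ and agree with the seeds.

For fixed random bits, the executions on $h_0$ and $h_v$ coincide unless $y_v$ is queried. On $h_0$, the algorithm outputs $h_0$ with probability at least $2/3$. On $h_v$, it does so with probability at most $1/3$. Therefore on $h_0$ it queries $y_v$ with probability at least $1/3$. Summing over $v$ gives $P/3$ expected queries. By Lemma 3, $P\ge n/(6R)$ and $R\le n^{2^{-t}}$, so $P\ge n^{1-2^{-t}}/6$. ∎

## 5. Learning with a near-optimal number of queries

From now on let
$$t=\max\{0,\lceil1/\gamma\rceil-2\},\qquad\kappa=\mathcal M(\beta)\le(2/\beta)^{\operatorname{dens}(X)}.$$
Every integer smaller than $1/\gamma$ is at most $t+1$. The main result of this section concerns SplitLearn (Algorithm 1 in Section 5.2).

**Theorem 6.** *Let $k\ge2$ and $\beta,\gamma\in(0,1]$. On any finite semimetric space, given the radius and the seeds, SplitLearn deterministically returns the target $(\beta,\gamma)$-convex classifier after at most*
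$$(k\kappa/\gamma)^{\mathcal O(1/\gamma)}\;n^{1-2^{-t}}\log n$$
*label queries.*

**Corollary 7.** *Fix $k\ge2$, $\beta\in(0,1)$, $\gamma\in(0,1]$ and $\Delta\ge3$. Let $Q(n)$ be the optimal worst-case expected number of label queries over semimetric spaces with at most $n$ points and density dimension at most $\Delta$. If $\gamma\ge1/2$, then $Q(n)=\Theta(\log n)$. If $\gamma<1/2$, then $Q(n)=\Omega(n^{1-2^{-t}})$ and $Q(n)=\mathcal O(n^{1-2^{-t}}\log n)$.*

**Proof.** The upper bounds are Theorem 6. For $\gamma<1/2$ we have $t\ge1$ and $\gamma<\frac1{t+1}$. Apply Theorem 2 with the largest $R$ such that $6\cdot2^tR^{2^t}+k\le n$. To obtain $k$ classes, add $k-2$ isolated edges to $\Gamma$ as singleton classes; the proof of Lemma 5 is unchanged.

For $\gamma\ge1/2$, take $n-k+2$ consecutive integers on the line, with $\varepsilon=1$ and seeds at the two ends, and add $k-2$ distant singleton classes. The density dimension is at most $2$. All $n-k+1$ thresholds are valid, and each query reveals at most one bit. ∎

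### 5.1 Additional notation and local structure

Let $\mathcal H$ be the set of classifiers that are $(\beta,\gamma)$-convex at radius $\varepsilon$ and agree with the seeds. A *cut edge* of $f\in\mathcal H$ of *type* $(i,j)$ is an ordered pair $(p,q)$ of adjacent points with $f(p)=i\ne j=f(q)$. We call $p$ its *tail* and $q$ its *head*.

The next lemma uses only balls of radius $\varepsilon$, so it needs no triangle inequality.

**Lemma 8.** *Let $w\in X$.*

*(a) There is a set of at most $\kappa$ points such that any two members of $\mathcal H$ that agree on it agree on $N[w]$.*

*(b) Among any $\kappa+1$ points within $s\ge1$ hops of $w$, repetitions allowed, some two are within $2s-1$ hops of each other.*

**Proof.** For (a), take a maximal subset of $N[w]$ with pairwise distances greater than $\beta\varepsilon$. It has at most $\kappa$ points. Every point of $N[w]$ is within distance $\beta\varepsilon$ of one of them, and shares its label by condition 2.

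For (b), replace each point by a point of $N[w]$ at most $s-1$ hops away. Two of the replacements are at distance at most $\beta\varepsilon\le\varepsilon$, so they are equal or adjacent. ∎

The following is a form of Lemma 34 of Bressan et al. (2024).

**Lemma 9.** *Let $(p,q)$ be a cut edge of $f\in\mathcal H$ of type $(i,j)$, and let $f(x)=i$.*

*(a) $d_G(x,p)\le d_G(x,q)$.*

*(b) If some $h\in\mathcal H$ has $h(p)=i$ and $h(q)=h(x)=j$, then $d_G(x,p)=d_G(x,q)\le t+1$.*

**Proof.** Suppose $d_G(x,q)\le d_G(x,p)$. Then a geodesic from $x$ to $q$ avoids $p$. Appending $p$ gives a simple path from $x$ to $p$ that leaves $f^{-1}(i)$, so
$$d_G(x,q)+1>(1+\gamma)\,d_G(x,p).$$
This forces $d_G(x,q)=d_G(x,p)<1/\gamma$, which proves (a). For (b), part (a) applied to $h$ and $(q,p)$ gives $d_G(x,q)\le d_G(x,p)$, and we conclude as above. ∎

Given $f,h\in\mathcal H$, a *gate* of $h$ with respect to $f$ is a cut edge $(p,q)$ of $f$ with $h(p)=h(q)=f(q)$. Every $h\ne f$ has a gate. Indeed, pick $x$ with $j=h(x)\ne f(x)$, and follow a path from $x$ to $s_j$ inside $h^{-1}(j)$. The edge by which it first enters $f^{-1}(j)$ is a gate.

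### 5.2 SplitLearn and proof of Theorem 6

For nonempty $V\subseteq\mathcal H$ and $x\in X$, let $u_V(x)$ be the fraction of $V$ that disagrees with the most common label of $x$.

> **Algorithm 1** SplitLearn
>
> 1. $V:=\mathcal H$
> 2. **while** $|V|>1$ **do**
>    - query a point $x$ maximizing $u_V(x)$
>    - remove from $V$ every classifier that contradicts the answer
> 3. **return** the only member of $V$

The analysis rests on two lemmas, proved in Sections 5.3 and 5.4.

**Lemma 10.** *Let $f\in\mathcal H$ and let $\pi$ be a probability distribution on $\mathcal H\setminus\{f\}$. Then some $x\in X$ satisfies*
$$\pi\{h:h(x)\ne f(x)\}\;\ge\;\delta^*:=\frac1{16k^4\kappa^3\,n^{1-2^{-t}}}.$$

**Lemma 11.** *$\log|\mathcal H|\le(k\kappa/\gamma)^{\mathcal O(1/\gamma)}\log n$.*

**Proof of Theorem 6.** The target never leaves $V$, and a query at $x$ removes at least a fraction $u_V(x)$ of $V$. We claim that $\max_xu_V(x)\ge\delta^*/2$ whenever $|V|\ge2$.

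We may assume $u_V(x)<1/3$ for all $x$. Let $f$ assign to each point its most common label. On any three points, $f$ agrees with some member of $V$. A violation of condition 2 or 3 is witnessed by at most three points, so $f$ satisfies both. Two points with the same $f$-label lie in one component of $G$, so condition 3 gives condition 1. Since $f$ also agrees with the seeds, $f\in\mathcal H$.

Apply Lemma 10 to the uniform distribution on $V\setminus\{f\}$. This set is at least half of $V$, which proves the claim. SplitLearn therefore stops after $\mathcal O(\log|\mathcal H|/\delta^*)$ queries, and Lemma 11 completes the proof. ∎

### 5.3 Finding an uncertain point: proof of Lemma 10

In this subsection, cut edges are those of $f$, gates are taken with respect to $f$, and *mass* refers to $\pi$. Let
$$\delta=\max_{x\in X}\pi\{h:h(x)\ne f(x)\}.$$
Each $h\ne f$ differs from $f$ somewhere, so $n\delta\ge1$.

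Let $e=(p,q)$ be a cut edge of type $(i,j)$. We use three notions.

- A classifier $h$ *keeps* $e$ if $h(p)=i$ and $h(q)=j$. The classifiers that do not keep $e$ have mass at most $2\delta$.
- A classifier $h$ is *$L$-close* to $e$ if some $x$ has $f(x)=i$, $h(x)=j$ and $d_G(x,p)\le L$.
- A point $w$ is an *$L$-anchor* of $e$ if either $L$ is even and $d_G(w,p)\le L/2$, or $L$ is odd and $d_G(w,q)\le(L-1)/2$.

Anchors are the midpoints of the even routes described in Section 1.1.1.

**Lemma 12.** *Let $L\ge2$.*

*(a) If $h$ keeps $e$ and is $L$-close to $e$, then $e$ and some gate of $h$ have a common $L$-anchor.*

*(b) Among any $\kappa+1$ cut edges of the same type with a common $L$-anchor, some two have tails within $L-1$ hops.*

**Proof.** (a) Let $x$ witness closeness. By Lemma 9(b), $d_G(x,q)=d_G(x,p)\le L$. A geodesic from $x$ to $q$ lies in $h^{-1}(j)$. The edge $(p',q')$ by which it first enters $f^{-1}(j)$ is a gate of $h$, and $d_G(q',q)\le L-1$.

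We also have $d_G(p',p)\le L$. This is clear if $p'=x$, and otherwise it follows from $d_G(p',q)\le L-1$. For even $L$, a midpoint of a geodesic from $p'$ to $p$ is a common anchor. For odd $L$, use a midpoint of a geodesic from $q'$ to $q$.

(b) For even $L$, apply Lemma 8(b) to the tails. For odd $L$, apply it to the heads. This gives two edges $(p,q)$ and $(p',q')$ with $d_G(q,q')\le L-2$. Lemma 9(a) then yields $d_G(p',p)\le d_G(p',q)\le L-1$. ∎

Define
$$\theta_1=\kappa\delta,\qquad\theta_L=2^{L+1}\,n\,(k^2\kappa\,\theta_{L-1})^2\quad(L\ge2).$$
Since $n\delta\ge1$, induction gives $\theta_L\ge8\theta_{L-1}\ge8\delta$ for $L\ge2$. We construct sets $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$ of classifiers that satisfy two invariants.

**I1.** $\pi(\mathcal F_L)\ge\frac12+2^{-L}$.

**I2.** If $e$ is a gate of a member of $\mathcal F_L$, then the members of $\mathcal F_L$ that are $L$-close to $e$ have mass at most $\theta_L$.

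Take $\mathcal F_1=\mathcal H\setminus\{f\}$. A classifier that is $1$-close to $(p,q)$ differs from $f$ on $N[p]$. So I2 follows from Lemma 8(a).

Now let $L\ge2$. For $w\in X$, let $\mathcal T_w$ consist of the members of $\mathcal F_{L-1}$ that have a gate with $L$-anchor $w$. We claim that
$$\pi(\mathcal T_w)\le k^2\kappa\,\theta_{L-1}.\tag{2}$$
Choose one such gate for each member of $\mathcal T_w$. For each type, select a maximal family of the chosen gates whose tails are pairwise at least $L$ hops apart. By Lemma 12(b), fewer than $k^2\kappa$ gates are selected in total. By maximality, every member of $\mathcal T_w$ is $(L-1)$-close to a selected gate. Invariant I2 for $L-1$ gives (2).

Call $g\in\mathcal F_{L-1}$ *heavy* if it has a gate $e_g$ such that the members of $\mathcal F_{L-1}$ that are $L$-close to $e_g$ have mass more than $\theta_L$. Among these members, the ones that also keep $e_g$ have mass at least $\theta_L-2\delta\ge\theta_L/2$. For each such member $h$, Lemma 12(a) gives a point $w$ with $(g,h)\in\mathcal T_w\times\mathcal T_w$. Measuring these pairs with $\pi\times\pi$ and using (2),
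$$\pi(\text{heavy})\cdot\frac{\theta_L}2\;\le\;\sum_{w\in X}\pi(\mathcal T_w)^2\;\le\; n\,(k^2\kappa\,\theta_{L-1})^2 .$$
So the heavy classifiers have mass at most $2^{-L}$. Removing them from $\mathcal F_{L-1}$ gives a set $\mathcal F_L$ that satisfies I1 and I2.

Finally, consider $L=t+1$. By I1, there is a type such that the members of $\mathcal F_{t+1}$ with a gate of that type have mass at least $1/(2k^2)$. Let $e$ be one of these gates. By Lemma 9(b), each of those members that keeps $e$ is $(t+1)$-close to $e$. Thus I2 gives $\theta_{t+1}\ge1/(2k^2)-2\delta$. Since $\theta_{t+1}\ge\delta$, we get $\theta_{t+1}\ge1/(6k^2)$.

Put $a_L=2^{L+3}k^4\kappa^2n\,\theta_L$. The recursion for $\theta_L$ becomes $a_L=a_{L-1}^2$. Therefore
$$n\;\le\; a_{t+1}\;=\;a_1^{2^t}\;=\;(16k^4\kappa^3\,n\delta)^{2^t},$$
which is the inequality $\delta\ge\delta^*$. ∎

### 5.4 Counting the classifiers: proof of Lemma 11

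A set $S\subseteq X$ is *shattered* if one can assign two distinct labels to each of its points so that all $2^{|S|}$ combinations are realized by $\mathcal H$. We use Natarajan's lemma (Natarajan, 1989; Shalev-Shwartz and Ben-David, 2014, Lemma 29.4): if a nonempty set $Z$ has no shattered subset of size greater than $D$, then $\mathcal H$ has at most $(|Z|k^2)^D$ distinct restrictions to $Z$.

Call a set *$L$-tight* if among any $\kappa+1$ of its points, some two are within $L$ hops. Subsets of $L$-tight sets are $L$-tight. Let $D_L$ be the largest size of a shattered $L$-tight set, or $1$ if that is larger.

**Lemma 13.** *$D_L\le(k\kappa L)^{\mathcal O(L)}$ for all $L\ge1$.*

**Proof.** Start from a largest shattered $L$-tight set, which we may assume nonempty. It has a subset $S$, with $|S|\ge D_L/k^2$, on which the same two labels are used throughout, say $1$ and $2$. For each $\xi\in\{1,2\}^S$ fix $h_\xi\in\mathcal H$ extending $\xi$. Let $\xi$ be uniformly random.

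Call two distinct points of $S$ *near* if they are within $L$ hops. The graph of near pairs has independence number at most $\kappa$. By Turán's theorem, its average degree is at least $|S|/\kappa-1$.

If $L=1$, some $N[y]$ therefore contains at least $|S|/\kappa$ points of $S$. Any two of these get different labels under some $h_\xi$, so they are more than $\beta\varepsilon$ apart. Hence $|S|/\kappa\le\kappa$ and $D_1\le k^2\kappa^2$.

Let $L\ge2$ and $s=\lfloor L/2\rfloor$. We will find an $(L-1)$-tight set whose labels carry much information about $\xi$.

*Choosing the points.* For each near pair $\{x,y\}$, fix a geodesic between them. On it choose a point $v_{xy}$ within $s$ hops of $y$ and a point $v_{yx}$ within $s$ hops of $x$. If $d_G(x,y)\le2s$, choose them equal. Otherwise $d_G(x,y)=L=2s+1$, and they are the two ends of the middle edge.

Call the ordered pair $(x,y)$ *revealing* if
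$$\Pr\big[h_\xi(v_{xy})\ne\xi_y\big]\ge1/16 .$$
Call it *rigid* if neither $(x,y)$ nor $(y,x)$ is revealing. If $v_{xy}=v_{yx}$, then whenever $\xi_x\ne\xi_y$ this point disagrees with $x$ or with $y$, so one of the two orders is revealing. Rigid pairs therefore occur only in the middle-edge case.

Each near pair has an order that is revealing or rigid. By averaging, there are $y\in S$ and $A\subseteq S\setminus\{y\}$ with
$$|A|\ge\tfrac14\big(|S|/\kappa-1\big)\tag{3}$$
such that the pairs $(x,y)$ for $x\in A$ are all revealing or all rigid. If $A$ is empty then $|S|\le\kappa$, so assume it is not. Set $z_x=v_{xy}$ in the revealing case and $z_x=v_{yx}$ in the rigid case. Let $Z=\{z_x:x\in A\}$.

*The set $Z$ is $(L-1)$-tight.* In the revealing case, $Z$ lies within $s$ hops of $y$, and Lemma 8(b) applies.

In the rigid case, Lemma 8(b) shows that among any $\kappa+1$ members of $A$ there are $x\neq x'$ with $d_G(v_{xy},v_{x'y})\le2s-1$. The event $\xi_x=\xi_{x'}\ne\xi_y$ has probability $1/4$. Each of the equalities
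$$h_\xi(z_x)=\xi_x,\qquad h_\xi(z_{x'})=\xi_{x'},\qquad h_\xi(v_{x'y})=\xi_y$$
fails with probability less than $1/16$. So some $h_\xi$ gives $z_x$ and $z_{x'}$ the same label and has $(z_{x'},v_{x'y})$ as a cut edge. By Lemma 9(a),
$$d_G(z_x,z_{x'})\le d_G(z_x,v_{x'y})\le1+(2s-1)=L-1 .$$

*The labels of $Z$ carry information.* In both cases, the event $h_\xi(z_x)\ne\xi_y$ has probability at least $1/16$. In the rigid case this holds because its probability is at least $1/2-1/16$. Since $z_x$ lies on a geodesic between $x$ and $y$, the event implies $\xi_x\ne\xi_y$.

Consequently, $\xi_y$ and $h_\xi|_Z$ together determine, in expectation, at least $|A|/16$ coordinates of $\xi|_A$. The entropy of $\xi|_A$ is $|A|$ bits given $\xi_y$, and at most $\frac{15}{16}|A|$ bits given also $h_\xi|_Z$. So $h_\xi|_Z$ takes at least $2^{|A|/16}$ values. Natarajan's lemma gives
$$|A|\le16\,D_{L-1}\log_2(|A|k^2).$$
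Thus $|A|=\mathcal O(D_{L-1}\log(kD_{L-1}))$, and by (3),
$$D_L=\mathcal O\big(k^2\kappa\,D_{L-1}\log(kD_{L-1})\big).$$
Induction on $L$ gives $\log D_L=\mathcal O(L\log(k\kappa L))$. ∎

We can now prove Lemma 11. Associate a *record* with each $h\in\mathcal H$. For every $i<j$, the record states whether $h$ has a cut edge of type $(i,j)$. If so, it lists one such edge $(p,q)$ and the restriction of $h$ to the points within $t+1$ hops of $p$. That set is $(2t+1)$-tight by Lemma 8(b). The number of records is therefore at most
$$\Big(1+n^2(nk^2)^{D_{2t+1}}\Big)^{k^2}.$$

Suppose $f\ne h$ have the same record. Let $(p',q')$ be a gate of $h$ with respect to $f$, of type $(i,j)$. Then the record lists an edge between classes $i$ and $j$, which $f$ and $h$ label identically. By Lemma 9(b), $p'$ is within $t+1$ hops of both its ends. So the record contains the label of $p'$, contradicting $f(p')\ne h(p')$.

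Hence $|\mathcal H|$ is at most the number of records. Since $k\le n$ and $2t+1\le2/\gamma$, Lemma 13 gives the claimed bound. ∎

## 6. Conclusions and future work

In semimetric spaces of bounded density dimension, a fixed geodesic margin always makes exact learning sublinear. For $\beta<1$ and a dimension bound of at least $3$, it makes learning logarithmic only when $\gamma\ge1/2$. Below that value, each additional hop permitted by the margin halves the gap between the optimal exponent and $1$.

The hard instances need a strong failure of the triangle inequality. Suppose that $d(x,z)\le c\,(d(x,y)+d(y,z))$ for a constant $c\ge1$, as for squared Euclidean distances. Splitting a path in halves shows that $r$ hops cover a distance of at most $(2c)^{\lceil\log_2r\rceil}\varepsilon$. The inclusion used by Bressan et al. (2024) then holds with this larger radius.

Three questions remain open. The first is whether the factor $\log n$ in Theorem 6 is needed for $\gamma<1/2$. The second is whether the factor $(k\kappa/\gamma)^{\mathcal O(1/\gamma)}$ can be made polynomial. The third is whether the optimal exponent can be attained in time nearly linear in the size of the input.
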